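\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Bounds on the Information Divergence\\
for Sampling with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer sees $n$ draws from an urn with $N$ balls, one at a time, and
has $s$ nats of memory. We ask how well it can tell sampling without
replacement from sampling with replacement. For every urn, $2\le n\le N/4$
and $s\ge6\ln N$, we find the largest attainable information divergence up
to absolute constants: it is of order $n^2/N^2$ times the number of colors
whose counts fit in the memory. This gives the time-memory threshold for
distinguishing a truncated random permutation from a random function in one
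pass. For $C$ colors of comparable frequencies, $CN^{\epsilon}\le
n\le(1-\epsilon)N$ and $s\ge\epsilon\ln N$, with memory measured by entropy,
we find the exact asymptotics. It is the formula of Harremo\"es and
Mat\'u\v s with $C-1$ replaced by $\min\{C-1,2s/\ln(n/C)\}$.
\end{abstract}

\section{Introduction}

An urn holds $N$ balls of $C\ge2$ colors, with $k_c\ge1$ balls of color $c$.
If $n$ balls are drawn without replacement then the vector $U_n$ of color
counts is multivariate hypergeometric. If they are drawn with replacement
then the vector $V_n$ of counts is multinomial with probabilities
$p_c=k_c/N$. Stam \cite{Stam} proved that
\begin{equation}\label{eq:Stam}
D(U_n\Vert V_n)\le(C-1)\frac{n(n-1)}{2(N-1)(N-n+1)}\,.
\end{equation}
Harremo\"es and Mat\'u\v s \cite{HM} found the asymptotic value. If $C$ is
fixed, the $p_c$ stay away from zero and $1-n/N\to r\in(0,1)$, then
\begin{equation}\label{eq:HM}
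D(U_n\Vert V_n)\to(C-1)\frac{r-1-\ln r}{2}\,.
\end{equation}
Bounds that depend on the composition of the urn are given in \cite{JGK}.

These results describe an observer that keeps all the counts. In one of
their main applications this is unrealistic. If a random permutation is
evaluated at distinct points and its outputs are truncated, one obtains draws
without replacement from an urn with equally many balls of each color.
Inequality (\ref{eq:Stam}) is the security bound for this construction
\cite{GGM}, and a typical value of $C$ is $2^{64}$. A card counter faces the
same limitation on a smaller scale.

The effect of limited memory is understood when all balls have different
colors. The problem was posed by Jaeger and Tessaro \cite{JT} and is known as
the streaming switching lemma. Dinur \cite{Dinur} bounded the total variation
by $ns/N$ up to a logarithmic factor. Shahaf, Ordentlich and Segev \cite{SOS}
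bounded the divergence by $O(ns/N)$, and by $O(ns/(N\ln N))$ for
$n\le N^{1-\epsilon}$. These bounds hold for every urn, but they do not
improve when there are fewer colors, just as (\ref{eq:Stam}) does not improve
when there is less memory. We know of no earlier bound that gains from both
restrictions.

In this paper we determine the largest divergence $D_s$ that an observer with
memory $s$ can attain in one pass. Put $\lambda_c=np_c$ and order the colors
so that $\lambda_1\le\dots\le\lambda_C$. The price of storing a count with
mean $\lambda$ will be the entropy of a geometric distribution,
\[
h(\lambda)=\ln(1+\lambda)+\lambda\ln(1+1/\lambda),
\]
which increases with $\lambda$. Let $d$ be the largest integer in
$\{0,\dots,C-1\}$ such that
\begin{equation}\label{eq:d}
h(\lambda_1)+\dots+h(\lambda_d)\le s.
\end{equation}
For every urn, $2\le n\le N/4$ and $s\ge6\ln N$, we prove that
\begin{equation}\label{eq:main}
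D_s\asymp d\,\frac{n^2}{N^2}\,,
\end{equation}
where $\asymp$ means equality up to absolute constant factors (Theorem
\ref{thm:upper}). Thus no sketch or approximate counter beats exact counting
of the rarest colors by more than a constant factor.

For nearly balanced urns with $CN^\epsilon\le n\le(1-\epsilon)N$ and
$s\ge\epsilon\ln N$ we also find the constant (Theorem \ref{thm:asymptotic}).
With $r=1-n/N$,
\[
D_s=(1+o(1))\min\left\{C-1,\frac{2s}{\ln(n/C)}\right\}\frac{r-1-\ln r}{2}\,.
\]
Each degree of freedom in (\ref{eq:HM}) therefore has to be bought with
$\frac12\ln(n/C)$ nats of memory.

The upper bounds rest on an inequality for counting with limited memory
(Lemma \ref{lem:counting}). It uses the information measure that Braverman,
Garg and Woodruff \cite{BGW} introduced to show that approximating the
majority of a stream of coin tosses takes logarithmic memory. The idea of
adding contributions from many time scales occurs there and in \cite{BZ}.
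Here we need a version that is linear in the explained variance, has the
right constant, and can be applied to dependent draws.

\section{Observers with limited memory}

Let $X_1,\dots,X_n$ be the colors drawn without replacement. An
\emph{observer} is a sequence of finite valued states $M_0,\dots,M_n$, where
$M_0$ is independent of the draws and $M_t$ is generated from $(M_{t-1},X_t)$
by a Markov kernel. The kernels may depend on $t$ and on the urn. The
observer has \emph{memory} $s$ if $H(M_t)\le s$ for all $t$. This holds in
particular if it has at most $\mathrm e^s$ states at each time. Let $M_t'$
denote the states when the same observer is given draws with replacement. We
define
\[
D_s=\sup D(M_n\Vert M_n'),\qquad G_s=\sup\sum_{t=0}^{n-1}I(M_t;X_{t+1}),
\]
where the suprema are over observers with memory $s$. The number $G_s$ is
the best expected logarithmic gain of a card counter who bets on each draw at
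the odds $1/p_c$ \cite[Ch.~6]{CT}.

We write $q=n/N$, and $K$ denotes absolute constants that may change from
line to line. We use $\phi(x)=x\ln x-(x-1)$, for which some inequalities are
collected in Appendix \ref{app:phi}. Put
\[
\Vert x\Vert^2=\sum_c\frac{x_c^2}{p_c}\,,\qquad S_t=U_t-tp,\qquad
v_t=E\bigl\Vert E[S_t\mid M_t]\bigr\Vert^2.
\]
The formula for the hypergeometric variance gives
\begin{equation}\label{eq:trivial}
v_t\le E\Vert S_t\Vert^2=(C-1)\frac{t(N-t)}{N-1}\,.
\end{equation}
The first inequality of the next lemma is the starting point of \cite{SOS}.

\begin{lemma}\label{lem:chain}
Every observer satisfies
\[
D(M_n\Vert M_n')\le\sum_{t=0}^{n-1}I(M_t;X_{t+1})
\le\sum_{t=0}^{n-1}\frac{v_t}{(N-t)^2}\,.
\]
In particular $D_s\le G_s$.
\end{lemma}

\begin{proof}
The draw $X_{t+1}$ has distribution $p$, so data processing and the chain
rule give
$D(M_{t+1}\Vert M'_{t+1})\le D(M_t\Vert M_t')+I(M_t;X_{t+1})$.
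Given the first $t$ draws the next one has distribution $p-S_t/(N-t)$. Hence
\begin{equation}\label{eq:step}
I(M_t;X_{t+1})=E\sum_cp_c\,\phi\left(1-\frac{E[S_{t,c}\mid M_t]}{(N-t)p_c}\right),
\end{equation}
and we apply $\phi(x)\le(x-1)^2$.
\end{proof}

\section{Lower bound by counting the rarest colors}

We need the lower bound of \cite[Lemma 4.2 and Theorem 4.3]{HM}. Colors may
run out during the sampling, which is not taken into account there, so the
derivation is given in Appendix \ref{app:HM}.

\begin{lemma}\label{lem:HM}
Let $C_j$ be the number of colors left in the urn after $j$ draws. For
$n\le N$,
\[
D(U_n\Vert V_n)\ge\sum_{j=1}^{n-1}\frac{(n-j)E[C_{j-1}-1]}{2(N-j)^2}
\ge(C-1)\frac{n(n-1)}{4(N-1)^2}\,.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume that $2\le n\le N/4$ and $s\ge6\ln N$. Then $d\ge1$, and there is a
deterministic observer with at most $\mathrm e^s$ states such that
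\[
D(M_n\Vert M_n')\ge d\,\frac{n(n-1)}{112N^2}\,.
\]
There is a test between the two sampling schemes, based on its final state,
whose two error probabilities sum to at most $K/(dq^2)$.
\end{theorem}

\begin{proof}
We have $h(\lambda_1)\le1+\ln(1+n)\le s$, so $d\ge1$. If $d<10$ we count the
first color, which takes $n+1$ states, and apply Lemma \ref{lem:HM} with the
other colors merged. The statement about the test is then trivial.

Assume $d\ge10$ and put $m=\lfloor d/5\rfloor$, so that $m-1\ge d/14$. Let
$B=k_1+\dots+k_m$, let $T$ be the number of draws that have one of the first
$m$ colors, and let $\mu=E[T]=qB$. The observer counts each of these colors.
If their total exceeds $b=\lceil2\mu\rceil+1$ it enters an absorbing overflow
state.

First we count the states. Put $\lambda=\lambda_m$. Then $\mu\le m\lambda$,
and $4mh(\lambda)\le s$ by (\ref{eq:d}). Under the product of $m$ geometric
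distributions with mean $\lambda$, each count vector with total at most $b$
has probability at least $(1+\lambda)^{-m}(1+1/\lambda)^{-b}$. Since
$b\le2m\lambda+2$ and $1+1/\lambda\le N$, the number of states is at most
$1+N^2\exp(2mh(\lambda))\le\mathrm e^s$.

Given $T$, the counts come from $T$ draws without or with replacement from an
urn with $B$ balls and $m$ colors. The chain rule and Lemma \ref{lem:HM} give
\[
D(M_n\Vert M_n')\ge\frac{m-1}{4(B-1)^2}\,E\bigl[T(T-1)1_{T\le b}\bigr].
\]
The factorial moments of $T$ satisfy
\[
E[T(T-1)]=\frac{n(n-1)B(B-1)}{N(N-1)}\,,\qquad
E[T(T-1)(T-2)]\le\mu E[T(T-1)].
\]
If $T>b$ then $T-2\ge2\mu$, so this event accounts for at most half of
$E[T(T-1)]$. The divergence is therefore at least $(m-1)n(n-1)/(8N^2)$.

For the test let $x_1,\dots,x_m$ be the counts and put
\[
Q=\sum_{c\le m}\frac{(x_c-\lambda_c)^2-x_c}{\lambda_c}\,.
\]
We decide on sampling without replacement if there is no overflow and
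$Q<-mq/2$. If the $x_c$ are independent $Po(\lambda_c)$, each term has mean
$0$ and variance $2$. If they are independent $bin(k_c,q)$, each term has
mean $-q$ and variance at most $2+4q/k_c\le3$. Indeed, when $x_c-\lambda_c$
is written as a sum of centered Bernoulli variables $\xi_i$, the numerator
equals $\sum_{i\ne j}\xi_i\xi_j-2q\sum_i\xi_i-k_cq^2$.

The two sampling schemes arise from these two independent models, extended to
all colors, by conditioning on the total being $n$. On the first $m$ counts
this multiplies the probabilities by
\[
\frac{\Pr(Po(n-\mu)=n-T)}{\Pr(Po(n)=n)}\qquad\text{and}\qquad
\frac{\Pr(bin(N-B,q)=n-T)}{\Pr(bin(N,q)=n)}\,.
\]
Since $B\le N/5$, the numerators are at most $Kn^{-1/2}$, and the
denominators are at least $n^{-1/2}/K$ by Stirling's formula. By Chebyshev's
inequality $Q$ falls on the wrong side with probability at most $K/(mq^2)$
under either scheme, and overflow has probability at most
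$1/\mu\le1/(mq)$.
\end{proof}

\section{Bounds on the memory needed for counting}

In this section the inputs are independent. We write
$\gamma_L=1+\frac12+\dots+\frac1L$. Inequality (\ref{eq:information}) below
is from \cite{BGW}.

\begin{lemma}\label{lem:counting}
Let $M_0,Z_1,\dots,Z_J$ be independent, and let $M_j$ be generated from
$(M_{j-1},Z_j)$ by a Markov kernel, all variables being finite valued. Then
for every $j$,
\begin{equation}\label{eq:information}
\sum_{i\le j}I(Z_i;M_j\mid M_{i-1})\le H(M_j).
\end{equation}
Let $\eta_i$ be a function of $Z_i$ with mean zero and values in a Euclidean
space. Put
\[
u_{ij}=E[\eta_i\mid M_{i-1},M_j],\qquad T_j=\sum_{i\le j}E|u_{ij}|^2,\qquad
v=E\Bigl|E\Bigl[\sum_{i\le J}\eta_i\Bigm|M_J\Bigr]\Bigr|^2.
\]
Then for every integer $L\ge1$, which may exceed $J$,
\begin{equation}\label{eq:scales}
\gamma_L\,v\le\sum_{j<J}T_j+L\,T_J\,.
\end{equation}
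\end{lemma}

\begin{proof}
For $i\le j$ the Markov property gives
\[
H(M_j\mid M_{i-1},Z_i)\ge H(M_j\mid M_{i-1},Z_i,M_i)=H(M_j\mid M_i).
\]
The $i$th term of (\ref{eq:information}) is therefore at most
$H(M_j\mid M_{i-1})-H(M_j\mid M_i)$, and the sum telescopes.

Let $Y_J=E[\sum_i\eta_i\mid M_J]$, and let $Y_j$ be its conditional
expectation given all inputs and states up to time $j$. This is a martingale,
and by the Markov property $Y_j$ is a function of $M_j$. For $j\ge i$ it
follows that
\[
E\langle Y_J,\eta_i\rangle=E\langle Y_j-Y_{i-1},\eta_i\rangle
=E\langle Y_j-Y_{i-1},u_{ij}\rangle.
\]
Fix $\ell\ge1$ and take $j=j(i)=\min\{i+\ell-1,J\}$. The increments of the
martingale are orthogonal, and each occurs in at most $\ell$ of the
differences $Y_{j(i)}-Y_{i-1}$. Hence
$\sum_iE|Y_{j(i)}-Y_{i-1}|^2\le\ell v$. Since
$v=\sum_iE\langle Y_J,\eta_i\rangle$, the Cauchy--Schwarz inequality gives
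\[
\frac v\ell\le\sum_iE|u_{i,j(i)}|^2.
\]
Now sum over $\ell=1,\dots,L$. A pair $(i,j)$ with $j<J$ occurs at most once,
and a pair $(i,J)$ occurs at most $L$ times.
\end{proof}

\begin{remark}
For fair coin tosses $\eta_i=Z_i=\pm1$, Pinsker's inequality and
(\ref{eq:information}) give $T_j\le2H(M_j)$. With $L=\lceil J/\ln J\rceil$ we
get $v\le(2+o(1))sJ/\ln J$ for memory $s$. An exact counter has $v=J$ and
$s=(\frac12+o(1))\ln J$, so the constant cannot be improved.
\end{remark}

\section{Upper bound for arbitrary urns}

To make the draws independent we divide balls at random into cells and take
one ball from each cell, as in the sampling design of Rao, Hartley and
Cochran \cite{RHC}. We then apply (\ref{eq:scales}) to each color separately,
with a clock that advances only when a cell contains that color. The observer
cannot foresee when this will happen, and this allows us to add up the
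memory spent on the different colors.

\begin{lemma}\label{lem:variance}
Assume that $t\le n\le N/4$, $s\ge1$ and $\lambda\ge n/N$. Every observer
with memory $s$ satisfies
\[
v_t\le n\cdot\#\{c:\lambda_c<\lambda\}+K\frac{ns}{h(\lambda)}\,.
\]
\end{lemma}

\begin{proof}
Each color contributes at most $Var(U_{t,c})/p_c\le n$ to $v_t$. It remains
to bound the contribution $v^*$ of the colors with $p_c\ge\lambda/n$. Let
$g\ge2$ and $L\ge1$ be integers with $gn\le N/2$, to be chosen at the end.

Draw $gt$ balls without replacement and arrange their colors in ordered cells
$W_1,\dots,W_t$ of size $g$. Put $W=(W_1,\dots,W_t)$. Let $Z_1,\dots,Z_t$ be
uniform on $\{1,\dots,g\}$, independent of each other and of $W$, and let
$X_i$ be entry number $Z_i$ of $W_i$. Then $X^t=(X_1,\dots,X_t)$ is a sample
without replacement, and the other balls in the cells are a random sample
from the $N-t$ balls that remain. If $\kappa_{ic}$ is the number of balls of
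color $c$ in $W_i$, it follows that
\begin{equation}\label{eq:cells}
E\Bigl[\sum_{i\le t}\Bigl(1_{X_i=c}-\frac{\kappa_{ic}}g\Bigr)\Bigm|X^t\Bigr]
=\Bigl(1-\frac1g\Bigr)\frac N{N-t}\,S_{t,c}\,.
\end{equation}
The factor in front of $S_{t,c}$ is at least $1/2$. Write the $i$th term on
the left as $\eta_{ic}+\zeta_{ic}$, where
\[
\eta_{ic}=(1_{X_i=c}-1/g)1_{\kappa_{ic}=1}.
\]
Given $W$, the variables $\zeta_{1c},\dots,\zeta_{tc}$ are independent and
centered. They vanish unless $\kappa_{ic}\ge2$, and their variances are at
most $\kappa_{ic}(\kappa_{ic}-1)(g-2)/g^2$. Since
$E[\kappa_{ic}(\kappa_{ic}-1)]\le g^2p_c^2$ we get
$\sum_cE(\sum_i\zeta_{ic})^2/p_c\le n(g-2)$. The state $M_t$ is independent of
$W$ given $X^t$, so (\ref{eq:cells}) and Jensen's inequality yield
\begin{equation}\label{eq:reduction}
v^*\le8n(g-2)+8\sum_{c:\,p_c\ge\lambda/n}\frac{w_c}{p_c}\,,\qquad
w_c=E\Bigl(E\Bigl[\sum_{i\le t}\eta_{ic}\Bigm|M_t,W\Bigr]\Bigr)^2.
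\end{equation}

For $j\le t$ put
\[
T_c(j)=\sum_{i\le j}E\Bigl[\bigl(E[\eta_{ic}\mid M_{i-1},M_j,W]\bigr)^2\Bigm|W\Bigr].
\]
Note that $T_c(j)$ is a function of $W_1,\dots,W_j$ only. Let $\pi$ be the
conditional distribution of $Z_i$ given $(M_{i-1},M_j,W)$. Distinct colors
occupy distinct entries of the cell, so (\ref{eq:uniform}) gives
\[
\sum_c\bigl(E[\eta_{ic}\mid M_{i-1},M_j,W]\bigr)^2
\le\sum_{z=1}^g\Bigl(\pi_z-\frac1g\Bigr)^2
\le\frac2{\ln g}D(\pi\Vert\mathrm{uniform}).
\]
The mean of this divergence is $I(Z_i;M_j\mid M_{i-1},W)$. From
(\ref{eq:information}), applied conditionally on $W$, we obtain
\begin{equation}\label{eq:budget}
\sum_cE[T_c(j)]\le\frac{2s}{\ln g}\,.
\end{equation}

Now fix $W$ and a color $c$. Let $t_1<\dots<t_J$ be the indices $i$ with
$\kappa_{ic}=1$. We apply (\ref{eq:scales}) to the inputs
$Z_{t_1},\dots,Z_{t_J}$ and the states
\[
M_{t_1-1},\ M_{t_2-1},\ \dots,\ M_{t_J-1},\ M_t\,.
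\]
The other $Z_i$ serve as the randomness of the initial state and of the
kernels. The quantities $T_j$ of that lemma are $T_c(t_{j+1}-1)$ for $j<J$
and $T_c(t)$ for $j=J$. If $J=0$ there is nothing to bound. Averaging over
$W$ gives
\[
\gamma_Lw_c\le\sum_{i\le t}E\bigl[1_{\kappa_{ic}=1}T_c(i-1)\bigr]+L\,E[T_c(t)].
\]
Given $W_1,\dots,W_{i-1}$, the number $T_c(i-1)$ is determined, and the event
$\kappa_{ic}=1$ has probability at most $gk_c/(N-gn)\le2gp_c$. We divide by
$p_c$, sum over the colors, and use (\ref{eq:budget}) and
(\ref{eq:reduction}). The result is
\[
v^*\le8n(g-2)+\frac{16ns}{\gamma_L\ln g}\Bigl(2g+\frac L\lambda\Bigr).
\]

If $\lambda\ge1/4$ we take $g=2$ and $L=\lceil\lambda\rceil$. Then
$L/\lambda\le4$ and $h(\lambda)\le1+\ln(1+\lambda)\le2\gamma_L$. If
$\lambda<1/4$ we take $g=\lfloor\lambda^{-1/2}\rfloor$ and $L=1$. This is
allowed because $gn\le\lambda^{1/2}N\le N/2$. In this case
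\[
2g\le\frac1\lambda,\qquad\ln g\ge\frac14\ln\frac1\lambda,\qquad
h(\lambda)\le2\lambda\ln\frac1\lambda,\qquad g\le\frac2{h(\lambda)}\,.
\]
Since $s\ge1$, both choices give $v^*\le Kns/h(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every urn, $2\le n\le N/4$ and $s\ge1$ we have
\[
D_s\le G_s\le K(d+1)\frac{n^2}{N^2}\,.
\]
If $s\ge6\ln N$ then $D_s\asymp G_s\asymp dn^2/N^2$. This remains true if the
suprema are restricted to deterministic observers with at most $\mathrm e^s$
states.
\end{theorem}

\begin{proof}
If $d=C-1$ then $v_t\le nd$ by (\ref{eq:trivial}). Otherwise we use Lemma
\ref{lem:variance} with $\lambda=\lambda_{d+1}$. At most $d$ colors have
$\lambda_c<\lambda$, and $s<(d+1)h(\lambda)$ because $d$ is maximal. In both
cases $v_t\le K(d+1)n$. The upper bound follows from Lemma \ref{lem:chain}
and the lower bound from Theorem \ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:truncation}
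Assume that all colors are equally frequent, $2\le n\le N/4$ and
$s\ge6\ln N$. Then
\[
D_s\asymp\Delta:=\frac{n^2}{N^2}\min\left\{C,\ \frac{s\,(1+C/n)}{\ln(2+n/C+C/n)}\right\}.
\]
For every test based on the final state of an observer with memory $s$, the
two error probabilities sum to at least $1-K\Delta^{1/2}$. For some observer
with at most $\mathrm e^s$ states they sum to at most $K/\Delta$.
\end{corollary}

\begin{proof}
We have $1\le d=\min\{C-1,\lfloor s/h(n/C)\rfloor\}$ and
$h(\lambda)\asymp\min\{1,\lambda\}\ln(2+\lambda+1/\lambda)$. Now use Theorem
\ref{thm:upper}, Pinsker's inequality and Theorem \ref{thm:lower}.
\end{proof}

In this range a truncated permutation can thus be distinguished from a random
function when $\Delta\to\infty$, and it cannot when $\Delta\to0$. As an
example let half of the output bits be dropped, so that $C=N^{1/2}$, and let
$s=N^{1/4}$. Stam's bound and the streaming switching lemma each give
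security up to about $N^{3/4}$ outputs. The true threshold is of order
$N^{7/8}(\ln N)^{1/2}$. We do not claim that $\Delta^{1/2}$ is the order of
the total variation when it is small. For $C=N$ the bound in \cite{Dinur} can
be smaller.

\section{Asymptotic results}

Cells of size two lose a constant factor. To get the right constant we use
large cells and take a block of draws from each of them. The number of colors
may grow with $N$.

\begin{theorem}\label{thm:asymptotic}
Fix $\epsilon\in(0,1)$. Consider a sequence of urns, sample sizes and
memories such that $N\to\infty$ and
\[
\frac\epsilon C\le p_c\le\frac1{\epsilon C}\,,\qquad
CN^\epsilon\le n\le(1-\epsilon)N,\qquad s\ge\epsilon\ln N.
\]
Put $r=1-n/N$ and $d_*=\min\{C-1,2s/\ln(n/C)\}$. Then both $D_s$ and $G_s$
equal
\[
(1+o(1))\,d_*\frac{r-1-\ln r}2\,.
\]
\end{theorem}

\begin{proof}
Put $\lambda=n/C$ and fix a small $\delta>0$. Implied constants may depend on
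$\epsilon$, and all estimates are uniform in $t\le n$. Comparison with an
integral gives
\begin{equation}\label{eq:sum}
\sum_{t=0}^{n-1}\frac t{N(N-t)}=(1+o(1))(r-1-\ln r),
\qquad r-1-\ln r\ge\frac{q^2}2\,.
\end{equation}
We call a quantity \emph{negligible} if it tends to zero faster than every
power of $1/N$. Since $d_*\ge\min\{1,2\epsilon\}$, negligible errors do not
affect the result.

We shall use two standard facts. Under either sampling scheme, a count with
mean $\mu$ deviates from it by more than $x$ with probability at most
$2\exp(-x^2/(2\mu+x))$ \cite{Hoeffding}. Further, let a random variable be
bounded by a power of $N$, and let its absolute value exceed $a\ge1$ only
with negligible probability. Then, by Markov's inequality, any conditional
expectation of it exceeds $2a$ in absolute value only with negligible
probability.

\medskip\noindent\emph{The lower bound.}
For an integer $m\le C-1$ let the observer store the numbers
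$U_{t,c}-\lfloor tp_c\rfloor$ for $c\le m$. If one of them exceeds
$R=\lceil\lambda^{1/2}\ln N\rceil$ in absolute value, it enters an absorbing
overflow state. Overflow has negligible probabilities $\alpha$ and $\alpha'$
under the two schemes.

Merge the remaining colors into one. The likelihood ratio of the merged
sequence of draws is a function of its counts and is at most
$\epsilon^{-N}$. When there is no overflow it is also the likelihood ratio of
the final state. The divergence of the final state therefore falls short of
the divergence of the counts by at most
$\alpha N\ln(1/\epsilon)-\alpha\ln(\alpha/\alpha')\le\alpha N\ln(1/\epsilon)+\alpha'$,
which is negligible. The probability that some color runs out is at most
$\sum_cq^{k_c}$, which is also negligible. Finally,
\[
\sum_{j=1}^{n-1}\frac{n-j}{(N-j)^2}\ge\sum_{j=1}^{n-1}\frac{n-j}{(N-j)(N-j+1)}
=\sum_{t=0}^{n-1}\frac t{N(N-t)}\,.
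\]
By Lemma \ref{lem:HM} and (\ref{eq:sum}) the observer attains
$(1-o(1))m(r-1-\ln r)/2$.

We choose $m$ at random from the two integers nearest to $(1-\delta)d_*$, so
that this number is its mean, and keep the choice in the state. The
divergence is then the average of the two divergences. The entropy is at most
$(1-\delta)d_*\ln(2R+1)+2\ln2$, which is less than $s$ for large $N$ because
$\ln(2R+1)=(\frac12+o(1))\ln\lambda$. Letting $\delta\to0$ gives the lower
bound for $D_s$.

\medskip\noindent\emph{Independent blocks.}
For the upper bound consider any observer with memory $s$, and fix
$1\le t\le n$. Put
\[
b=\lceil C\ln^2N\rceil,\qquad J=\max\{1,\lfloor t/b\rfloor\},\qquad
b'=\lfloor(N-t)/J\rfloor.
\]
Then $b'\ge\epsilon b-1$ for large $N$. Divide the first $t$ draws into
consecutive blocks $Z_1,\dots,Z_J$ with lengths $b_j\le\lceil t/J\rceil$.
Attach to each block its own set of $b'$ balls, chosen at random among those
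not drawn. A block and its attached balls form a cell. Let $W$ be the list of
the color counts of the cells. Given $W$ the blocks are independent, and each
is a sample without replacement from its cell.

Let $\eta_j$ be the vector of counts in block $j$ minus $b_j/b'$ times the
vector of counts of the attached balls. As in (\ref{eq:cells}),
\begin{equation}\label{eq:blocks}
E\Bigl[\sum_j\eta_j\Bigm|X^t\Bigr]=\frac N{N-t}\,S_t\,.
\end{equation}
We express $\eta_j$ through the martingale of Serfling \cite{Serfling}. Put
$B=b_j+b'$. Let $P_i$ be the color distribution of what remains in the cell
before its $i$th draw, and let $e_i$ be the indicator vector of that draw.
Then $P_i-P_{i+1}=(e_i-P_i)/(B-i)$ and $\eta_j=B(P_1-P_{b_j+1})$, so
\[
\eta_j=\sum_{i=1}^{b_j}a_i(e_i-P_i),\qquad a_i=\frac B{B-i}\,.
\]
We have $B/b'\le(1+o(1))N/(N-t)$. Hence $a_i\le2/\epsilon$ for large $N$, and
\[
\sum_ia_i^2\le\frac{B^2b_j}{(B-1)(b'-1)}\le(1+o(1))\sigma^2,\qquad
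\sigma^2=\frac{\max\{b,t\}}J\cdot\frac N{N-t}\,.
\]

Let $\tilde\eta_j$ be obtained from this sum by deleting the terms for which
$P_{i,c}>(1+\delta)p_c$ for some $c$. Given $W$ it is a centered function of
$Z_j$. Unconditionally, $P_i$ is the color distribution of a random set of at
least $b'$ balls, and $b'p_c$ is at least a constant times $\ln^2N$. Thus the
probability that any term is deleted is negligible.

\medskip\noindent\emph{Information about one block.}
Let $y$ be a vector with $\max_c|y_c|\le\delta$. Given $W$ and the earlier
draws, a retained term contributes to the cumulant generating function at $y$
at most
\[
\sum_cP_{i,c}\bigl(\mathrm e^{a_iy_c}-1-a_iy_c\bigr)
\le(1+\delta)\mathrm e^{2\delta/\epsilon}\frac{a_i^2}2\sum_cp_cy_c^2\,.
\]
With $\rho^2=(1+\delta)^2\mathrm e^{2\delta/\epsilon}\sigma^2$ we get, for
large $N$,
\begin{equation}\label{eq:mgf}
\ln E\bigl[\exp(y\cdot\tilde\eta_j)\bigm|W\bigr]\le\frac{\rho^2}2\sum_cp_cy_c^2\,.
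\end{equation}
In particular $|\tilde\eta_{j,c}|>\delta\rho^2p_c/2$ has probability at most
$2\exp(-\delta^2\rho^2p_c/8)$, which is negligible.

Let $\bar M_j$ be the state at the end of block $j$, with $\bar M_0=M_0$. For
$i\le j$ put $u=E[\tilde\eta_i\mid\bar M_{i-1},\bar M_j,W]$. The event $A$
that $|u_c|\le\delta\rho^2p_c$ for all $c$ fails with negligible probability.
We use the variational inequality
$D(P\Vert Q)\ge E_P[f]-\ln E_Q[\mathrm e^f]$. Here $P$ is the distribution of
$Z_i$ given $(\bar M_{i-1},\bar M_j,W)$, $Q$ is its distribution given $W$,
and $f=y\cdot\tilde\eta_i$ with $y_c=1_Au_c/(\rho^2p_c)$. By (\ref{eq:mgf}),
\[
I(Z_i;\bar M_j\mid\bar M_{i-1},W)\ge\frac{E[1_A\Vert u\Vert^2]}{2\rho^2}\,.
\]

\medskip\noindent\emph{Summation.}
We apply Lemma \ref{lem:counting} to the blocks, conditionally on $W$ and
with the norm $\Vert\cdot\Vert$. The last inequality and
(\ref{eq:information}) show that the mean of each $T_j$ is at most
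$2\rho^2s$, up to a negligible term. Take $L=\lceil\delta J\rceil$, so that
$J-1+L\le(1+\delta)J$. Replacing $\tilde\eta_j$ by $\eta_j$ has a negligible
effect, because all vectors involved are bounded by a power of $N$. By
(\ref{eq:scales}), (\ref{eq:blocks}) and Jensen's inequality we have, up to a
negligible term,
\begin{equation}\label{eq:sharp}
v_t\le\Bigl(\frac{N-t}N\Bigr)^2\frac{2(1+\delta)J\rho^2s}{\gamma_L}
=(1+O(\delta))\frac{2s}{\gamma_L}\max\{b,t\}\frac{N-t}N\,.
\end{equation}

For large $N$ we have $b\le n/\ln^2N$. If $t\ge n/\ln^2N$ then
$\gamma_L\ge\ln(\delta J)\ge(1-o(1))\ln\lambda$, since $\lambda\ge N^\epsilon$.
Together with (\ref{eq:trivial}) this gives
\[
v_t\le(1+O(\delta))\,d_*\frac{t(N-t)}N\,.
\]
For smaller $t$, (\ref{eq:sharp}) with $\gamma_L\ge1$ and (\ref{eq:trivial})
give $v_t=O(d_*n)$. These values of $t$ therefore contribute $o(d_*q^2)$ to
the sums in Lemma \ref{lem:chain}.

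Finally, $|E[S_{t,c}\mid M_t]|\le\delta(N-t)p_c$ for all $c$, except with
negligible probability. By (\ref{eq:step}) and (\ref{eq:phi}),
\[
I(M_t;X_{t+1})\le\frac{v_t}{2(1-\delta)(N-t)^2}
\]
up to a negligible term. We sum over $t$, use (\ref{eq:sum}) and let
$\delta\to0$. This gives the upper bound for $G_s$, and $D_s\le G_s$.
\end{proof}

\begin{remark}
For fixed $C$ and unlimited memory the theorem reduces to (\ref{eq:HM}). The
random choice of $m$ in the lower bound only matters when $d_*$ is bounded.
If $d_*\to\infty$ we may take $m=\lfloor(1-\delta)d_*\rfloor$, and the
formula then also holds for deterministic observers with at most
$\mathrm e^s$ states.
\end{remark}

\appendix

\section{Quadratic bounds on $\phi$}\label{app:phi}

Taylor's formula gives
\[
\phi(x)=(x-1)^2\int_0^1\frac{1-\tau}{1+\tau(x-1)}\,\mathrm d\tau ,
\]
and the integral decreases with $x$. It follows that
\begin{equation}\label{eq:phi}
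\phi(x)\le(x-1)^2\ \text{ for }x\ge0,\qquad
\phi(x)\le\frac{(x-1)^2}{2(1-\delta)}\ \text{ for }x\ge1-\delta.
\end{equation}
By concavity of the logarithm,
$\phi(g)=\int_1^g\ln x\,\mathrm dx\ge\frac12(g-1)\ln g$. Therefore
$\phi(x)\ge(x-1)^2\ln(g)/(2g)$ for $0\le x\le g$. For a distribution $\pi$ on
$g$ points this gives
\begin{equation}\label{eq:uniform}
D(\pi\Vert\mathrm{uniform})=\frac1g\sum_z\phi(g\pi_z)
\ge\frac{\ln g}2\sum_z\Bigl(\pi_z-\frac1g\Bigr)^2.
\end{equation}

\section{Proof of Lemma \ref{lem:HM}}\label{app:HM}

We use two results from \cite[Lemma 4.1 and Appendix B]{HM}. For every urn
with at least two balls,
\[
D(U_n\Vert V_n)=\sum_{j=1}^{n-1}(n-j)I(X_j;X_{j+1}\mid X^{j-1}),\qquad
I(X_1;X_2)\ge\frac{C-1}{2(N-1)^2}\,.
\]
After $j-1$ draws the urn has $N-j+1$ balls and $C_{j-1}$ colors. Applying
the second result to this urn gives the first inequality of the lemma.

Consider an urn with $B\ge2$ balls and $C'$ colors. Either at most $C'-1$
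colors have a single ball, or $C'=B$. In both cases the next draw removes a
color with probability at most $(C'-1)/(B-1)$. The expected value of $C'-1$
is therefore multiplied by at least $(B-2)/(B-1)$. By induction
\[
E[C_{j-1}-1]\ge(C-1)\frac{N-j}{N-1}\,.
\]
The $j$th term of the sum is thus at least $(n-j)(C-1)/(2(N-1)^2)$, and the
second inequality follows. \qed

\end{document}
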